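# CAST: Client-Chosen Anchors and the Exact Value of a Snapshot under Arbitrary Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-device Federated Learning (FL), the clients that answer the server form a biased and shifting sample, and they cannot be tracked. The FAST algorithm counters this bias with occasional *snapshots*, which are expensive rounds with a representative cohort. We determine how many snapshots convex FL needs. Suppose that an invited client responds with probability at least $p$, and that participation is otherwise adversarial. For nonnegative Lipschitz convex losses, we prove that the best approximation factor attainable with $S$ snapshots is exactly
$$\frac{1}{1-(1-p)^{S+1}}.$$
Consequently, $(1+o(1))\ln(1/\epsilon)/\ln\frac1{1-p}$ snapshots are necessary and sufficient for additive error $\epsilon$ with polynomial resources. The factor is attained by a new algorithm, Client-Anchored Snapshot Training (CAST), whose clients are anonymous and stateless. For fixed $p$, it recovers the $\mathcal O(1/\sqrt R)$ convex and $\mathcal O(1/R)$ strongly convex rates of uniform participation with only $\mathcal O(\log R)$ snapshots among $R$ rounds. It requires neither smoothness nor similarity of the losses. As $S$ grows, it converges even with no assumption on participation. The lower bound allows randomization, local training and arbitrary messages, and it holds when participation is stationary.

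## 1 Introduction

FL trains a model on data that remain with the clients (McMahan et al., 2017). In cross-device systems, the server does not control which devices respond, and it usually cannot recognize a device that it has met before (Kairouz et al., 2021). When availability is correlated with the data, averaging the replies optimizes the wrong objective. When availability also drifts, there is no fixed set of weights to estimate and invert. This is the setting of *arbitrary client participation (ACP)*.

The paper *FAST: Federated Average with Snapshot Unleashes Arbitrary Client Participation* observed that a server can occasionally obtain a representative cohort, for example by waiting much longer. It proposed to interleave such snapshots with arbitrary rounds, and its experiments show clear gains. Its guarantees, however, do not permit rare snapshots. The strongly convex theorem requires a snapshot probability $q$ with $1-q\le\mu K\eta/(4\sigma_G^2)$, where $K$ is the number of local steps, $\eta$ is the step size and $\sigma_G$ measures heterogeneity. At the step size used for its $\widetilde{\mathcal O}(1/R)$ rate, only $\mathcal O(\log R)$ of the $R$ rounds may be arbitrary. The central question is therefore still open:

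> **(Q)**: How much is one snapshot worth, and how few snapshots suffice to remove the bias of ACP?

We answer (Q) exactly for convex losses. Without snapshots, an availability floor $p$ gives a $1/p$ approximation. With $S$ snapshots, $p$ is replaced by $1-(1-p)^{S+1}$, as though every client had been invited $S+1$ times. Our contributions are as follows.

- We introduce CAST, in which each client picks its own control variate from a short list of anchors. It attains the factor $1/(1-(1-p)^{S+1})$ against participation that changes adaptively in every round (Theorem 1 and Corollary 1). Thus only $\mathcal O(\log R)$ rounds need to be snapshots.
- The same theorem covers completely arbitrary participation. Clients below any chosen availability level contribute an explicit error term, and the total error tends to zero (Corollary 2).
- We prove that no protocol attains a smaller factor, for any $S$ and $p$ (Theorem 2). This determines the snapshot complexity, including its leading constant (Corollary 3).
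- For fixed $p$, the total number of clients in CAST's snapshots is also of optimal order for convex losses (Proposition 2).

Table 1: Snapshots needed for error $\epsilon$ on convex losses, without client tracking or client state, for fixed $p$.

| Algorithm | Participation Condition | Snapshots |
|---|---|---|
| FAST (Proposition 1) | Stationary, floor $p$ | A fraction $1-\mathcal O(\sqrt\epsilon)$ of all rounds |
| Bregman gradient (Lu et al., 2018) | Stationary, floor $p$, exact oracles | $\mathcal O(\ln\frac1\epsilon)$ |
| CAST (Corollary 2) | None | $\mathcal O(\epsilon^{-2})$ |
| CAST (Corollary 3) | Adversarial, floor $p$ | $\ln\frac1\epsilon/\ln\frac1{1-p}+\mathcal O(1)$ |
| Lower bound (Corollary 3) | Stationary, floor $p$ | $\ln\frac1\epsilon/\ln\frac1{1-p}-\mathcal O(\ln\ln\frac1\epsilon)$ |

## 2 Related Work

**Unknown Participation.** MIFA (Gu et al., 2021) stores each client's last update, and FedAU (Wang & Ji, 2024) estimates each client's participation frequency. FOCUS (Ying et al., 2025) uses gradient tracking under unknown, fixed probabilities. Xiang et al. (2024; 2026) allow drifting probabilities with a floor, imposed in each round or on average over a window. All of these methods keep per-client state and rely on clients returning. Without such state, FedAvg converges to the optimum of a participation-weighted objective (Rahimi & Kalogerias, 2026).

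**Few Expensive Gradients.** SVRG (Johnson & Zhang, 2013) and MixedGrad (Mahdavi & Jin, 2013) use logarithmically many full gradients, but they need smooth losses and unbiased cheap gradients. Hendrikx et al. (2020) and Woodworth et al. (2023) allow a biased proxy objective. Their proxy is fixed, and its curvature must resemble that of the target.

**Comparison of Related Work.** The closest upper bound follows from relative smoothness. If client $i$ has a *fixed* availability $w_i\in[p,1]$, then the objective is $1/p$-smooth and $1$-strongly convex relative to $\mathbb E_i[w_iF_i]$. With differentiable losses, exact gradients and exact subproblem solutions, the Bregman gradient method then converges geometrically with ratio $1-p$ (Lu et al., 2018). That argument does not survive drift, since one change of weights can multiply its potential by $1/p$. We attain the same ratio with adaptive drift, sampled cohorts and nonsmooth losses.

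The closest lower bound, by Dragomir et al. (2022), concerns Bregman methods for relatively smooth objectives. Ours concerns all protocols, including those that inspect individual clients and take far more cheap rounds than expensive ones.

Several ingredients are borrowed:

- Separate lower models for the components of a sum appear in multicut methods (Birge & Louveaux, 1988) and in MISO (Mairal, 2015).
- Averaging the linearizations along an SGD run to certify a lower bound follows Lan et al. (2012). The averaging weights follow Lacoste-Julien et al. (2012).
- Our hard instance uses hidden directions in the manner of Nemirovski (1994) and Woodworth et al. (2018), together with the polynomial designs of Nisan & Wigderson (1994).

## 3 The Role of Snapshots in FL

### 3.1 Federated Learning with Two Kinds of Rounds

**Problem Formulation.** Let $\mathcal P$ be a population of clients, such as the uniform distribution on $M$ devices. Let $X\subseteq\mathbb R^d$ be closed and convex with $0\in X$. We consider the finite-valued objectives
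$$F(x)=\mathbb E_{i\sim\mathcal P}F_i(x),\qquad F_\mu=F+\psi,\qquad \psi(x)=\frac\mu2\|x\|^2,$$
and write $F_\mu^*=\min_XF_\mu$. The index $i$ may also include a minibatch. The symbol $\nabla F_i$ denotes a fixed measurable choice of subgradient.

**Participation.** In each round, the server sends messages to clients drawn independently from $\mathcal P$. It cannot address a particular client. In a *snapshot*, all invited clients respond. In an *arbitrary round*, $n$ clients are invited and an adversary decides which of them respond. The adversary may use the whole history and the current clients and messages, but not future random draws.

The *availability* of client $i$ under message $\kappa$ in an arbitrary round $t$ is
$$w_t(i,\kappa)=\frac1n\sum_{a=1}^n\Pr\big(\text{invitation }a\text{ is answered}\mid\text{history, and it went to }i\text{ with message }\kappa\big).$$
Participation has *floor $p$* if $w_t\ge p$ always.

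Two other common models reduce to this one. A floor on the average availability over a window is covered by treating the window as one round. If participants arrive from distributions whose densities with respect to $\mathcal P$ lie in a known interval $[a,b]$, then keeping each arrival with probability $1/b$ simulates an invitation with floor $a/b$.

### 3.2 The Limit of Interleaving

FAST takes a snapshot with probability $q$ in each round, and it averages the returned local models in both kinds of rounds. This dilutes the bias without removing it.

**Proposition 1.** *Let $p,q\in(0,1)$. There are two quadratic clients and a stationary participation rule with floor $p$ for which, for all $K\ge1$, all $\eta\in(0,1]$ and every round $r$, FAST satisfies*
$$\mathbb EF(x_r)-\min F\ge(1-q)^2(1-p)^2/8.$$

A snapshot must therefore change what happens in the rounds that follow it.

## 4 Client-Anchored Snapshot Training (CAST)

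### 4.1 Algorithm Description

Write $\ell_{i,y}(x)=F_i(y)+\langle\nabla F_i(y),x-y\rangle$ for the tangent of client $i$ at $y$. Given *anchors* $\mathbf y=(y_1,\dots,y_s)$, a nonnegative convex loss has the lower model
$$m_{i,\mathbf y}=\max\{0,\ell_{i,y_1},\dots,\ell_{i,y_s}\}\le F_i .$$
A *ticket* $\kappa=(\mathbf y;u)$ consists of anchors and a *probe* $u$. The client's *cut* $c_{i,\kappa}$ is whichever of the affine functions $0,\ell_{i,y_1},\dots,\ell_{i,y_s}$ is largest at $u$, with ties broken by order. For $s=0$, the ticket is empty and the cut is $0$.

Both kinds of rounds use the update
$$\mathrm{Step}_t(x,v)=\Pi_X\Big(x-\frac{4}{\mu(t+1)}(v+\mu x)\Big).$$
For a run of length $T$, set $\omega_t=2t/(T(T+1))$, and let $\mathrm{Law}(x_1,\dots,x_T)$ put mass $\omega_t$ on $x_t$. Given levels $\theta_0,\dots,\theta_S\in(0,1]$, define
$$\Gamma_s=\prod_{j=s+1}^S(1-\theta_j),\qquad \Theta=\sum_{s=0}^S\Gamma_s\theta_s=1-\prod_{s=0}^S(1-\theta_s).$$

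---

**Algorithm 1** Client-Anchored Snapshot Training (CAST)

1. Input $\mu>0$, epoch lengths $T_0,\dots,T_S$, cohort sizes $N_1,\dots,N_S$ and levels $\theta_s$. Set $g_0=0$.
2. **For** $s=0,\dots,S$:
   - **Snapshot** (only if $s\ge1$).
     - Draw clients $i_1,\dots,i_{N_s}$. Send each $i_t$ independent anchors $\mathbf y^t\sim\alpha_1\times\dots\times\alpha_s$. Each client returns its $s$ tangents.
     - Starting from $u_1=0$, the server computes $v_t=\nabla c_{i_t,(\mathbf y^t;u_t)}$ and $u_{t+1}=\mathrm{Step}_t(u_t,v_t)$ for $t=1,\dots,N_s$. This needs no further communication.
     - Set $g_s=\sum_t\omega_tv_t$ and $\beta_s=\mathrm{Law}(u_1,\dots,u_{N_s})$.
   - **Arbitrary rounds.** Starting from $x_1=0$, for $t=1,\dots,T_s$:
     - Invite $n$ clients. Send each of them $x_t$ and an independent ticket $\kappa\sim\alpha_1\times\dots\times\alpha_s\times\beta_s$.
     - A responding client $i$ returns $\nabla F_i(x_t)-\nabla c_{i,\kappa}$.
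     - Set $v_t=g_s+\frac1n(\text{sum of the replies})$ and $x_{t+1}=\mathrm{Step}_t(x_t,v_t)$.
   - Set $\alpha_{s+1}=\mathrm{Law}(x_1,\dots,x_{T_s})$, and let $\bar x_s$ be its mean.
3. Output $\hat x=\Theta^{-1}\sum_{s=0}^S\Gamma_s\theta_s\bar x_s$.

---

To see the idea, imagine that each client stored a cut and replaced it by a fresh tangent whenever it responded. At a suitable query point, this would raise the resulting lower bound on $F_\mu^*$ by at least a fraction $p$ of the remaining gap. Stateless clients cannot record who responded. However, the *maximum* of the old cut and the new tangent dominates every mixture of the two, whatever the availabilities were. The snapshot samples this maximum and converts it into a rule that any new client can apply: use the tangent that is highest at the probe. No information about participation has to remain valid from one round to the next.

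A client evaluates at most $S+1$ gradients per round. In an arbitrary round it uploads one vector, and the server needs only the sum.

### 4.2 Convergence Analysis

**Assumption 1 (Nonnegative Lipschitz Convex Losses).** *Every $F_i$ is convex and nonnegative on $X$, and $\|\nabla F_i(x)\|\le G$ for $x\in X$.*

We measure the shortfall of availability below level $\theta_s$ in epoch $s$ by
$$\delta_s^2=\sum_{t=1}^{T_s}\omega_t\,\mathbb E\Big[\big(\mathbb E_{i,\kappa}(1-w_t(i,\kappa)/\theta_s)_+\big)^2\Big]\in[0,1].$$
Here $\mathbb E_{i,\kappa}$ averages over a fresh client and ticket, given the history.

**Theorem 1** (Convergence of CAST under Arbitrary Participation). *Under Assumption 1, for every participation process and every $n\ge1$,*
$$\Theta\,\mathbb EF_\mu(\hat x)\le F_\mu^*+\frac{G^2}{\mu}\sum_{s=0}^S\Gamma_s\Big(\underbrace{\frac{400}{T_s}}_{\text{Optimization}}+\underbrace{\frac{50}{N_s}}_{\text{Sampling}}+\underbrace{16\,\theta_s^2\delta_s^2}_{\text{Shortfall}}\Big),\tag{1}$$
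*where $1/N_0:=0$.*

A floor removes the last term.

**Corollary 1.** *Suppose that participation has floor $p\in(0,1)$. Take $\theta_s=p$ and $T_s=N_s=\lceil\frac{pR}2(1-p)^{(S-s)/2}\rceil$. Then CAST uses at most $R+S+1$ arbitrary rounds and at most that many snapshot clients, and*
$$\big(1-(1-p)^{S+1}\big)\,\mathbb EF_\mu(\hat x)\le F_\mu^*+\frac{1800\,G^2}{\mu p^2R}.\tag{2}$$
*With $\mu=60G/(pD\sqrt R)$, every $x^*\in X$ with $\|x^*\|\le D$ satisfies*
$$\big(1-(1-p)^{S+1}\big)\,\mathbb EF(\hat x)\le F(x^*)+\frac{60\,GD}{p\sqrt R}.\tag{3}$$

**Remark 1.** With $S=\lceil p^{-1}\ln R\rceil$, the factor on the left is at least $1-1/R$. For fixed $p$, the errors are then $\mathcal O(1/R)$ and $\mathcal O(1/\sqrt R)$. These are the rates of SGD on Lipschitz losses under uniform participation, now with snapshot frequency $\mathcal O(\log R/R)$.

**Corollary 2.** *Take $\theta_s=2/(s+2)$ and $T_s=N_s=N$, and let $\delta=\max_s\delta_s\le1$. With no assumption on participation,*
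$$\mathbb EF_\mu(\hat x)-F_\mu^*\le\frac{G^2}\mu\Big(\frac{150(S+3)}N+\frac{64\,\delta^2}{S+2}\Big).$$
*In particular, $N=(S+3)^2$ and $\mu=G/(D\sqrt{S+2})$ give $\mathbb EF(\hat x)-F(x^*)=\mathcal O(GD/\sqrt{S+2})$ for $x^*\in X$ with $\|x^*\|\le D$.*

**Remark 2.** The levels $\theta_s$ affect only the final average. If $p$ is unknown, one can take $T_s=N_s=N$ and output $\bar x_S$. Applying inequality (9) of the appendix with $\theta_s=p$, and using $F_\mu(\bar x_s)\ge F_\mu^*$ for $s<S$, gives
$$\mathbb EF_\mu(\bar x_S)-F_\mu^*\le\frac{(1-p)^{S+1}}pF_\mu^*+\frac{450\,G^2}{\mu p^2N}.$$

## 5 Lower Bounds

In this section $X=\mathbb R^d$. A *protocol with $S$ snapshots and budget $B$* is any randomized procedure of the following form.

- It chooses the kind and size of each round from the replies received so far. It uses at most $S$ snapshots and at most $B$ invitations in total.
- Each invitation carries a program that makes at most $B$ adaptive queries to the client's loss. A query returns the value and the minimum-norm subgradient. A responding client returns all of its queries and answers.
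- All programs of a round are fixed before any reply of that round is seen.

Computation and message length are unrestricted. This class includes local training and CAST.

**Theorem 2** (Lower Bound for All Protocols). *Let $p\in[0,1)$, $S\ge0$, $B\ge2$, $\gamma\in(0,1/2]$ and $G,D>0$. There are a dimension $d$ and a number*
$$\tau\ge\frac{c_0\,\gamma^{3/2}\,GD}{(S+1)^3(\log B)^{3/2}},$$
*with $c_0>0$ absolute, such that the following holds. For every protocol with $S$ snapshots and budget $B$, there are a population satisfying Assumption 1, stationary independent participation with floor $p$, and a point $x^*$ with $\|x^*\|\le D$, for which*
$$\mathbb EF(\hat x)\ge\Big(1-\frac1B\Big)\tau,\qquad F(x^*)\le\big(1-(1-\gamma)(1-p)^{S+1}\big)\tau .$$

The instance is a chain of $S+1$ levels. At each level, the true proportions of the client types identify which of many gates leads to the next level. Nonresponse makes these proportions look uniform, so passing a gate takes a snapshot. The comparator loses only about a fraction $p$ at each gate, which produces the exact constant.

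Call $\rho\ge1$ *attainable* for $(S,p)$ if there are $C,c>0$ with the following property. For all large $B$ and all $d,G,D$, some protocol with $S$ snapshots and budget $B$ guarantees
$$\mathbb EF(\hat x)\le\rho\min_{\|x\|\le D}F(x)+C\,GD\,B^{-c}$$
whenever Assumption 1 holds and participation has floor $p$.

**Corollary 3** (Exact Value of a Snapshot). *Fix $p\in(0,1)$.*

1. *For every $S\ge0$, the least attainable factor is $1/(1-(1-p)^{S+1})$.*
2. *Consider convex $G$-Lipschitz losses of any sign, and expected error $\epsilon GD$ relative to $\min_{\|x\|\le D}F$. With budget $\mathcal O(\epsilon^{-2})$, it suffices to take*
$$\frac{\ln(1/\epsilon)}{\ln\frac1{1-p}}+\mathcal O(1)$$
*snapshots. With any budget polynomial in $1/\epsilon$, it is necessary to take*
$$\frac{\ln(1/\epsilon)}{\ln\frac1{1-p}}-\mathcal O\Big(\ln\ln\frac1\epsilon\Big).$$
*The leading term remains necessary for budgets $\exp(\epsilon^{-o(1)})$.*

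**Remark 3.** The upper bound allows adaptive drift, while the lower bound uses stationary participation. Hence drift does not change the optimal factor. Strong convexity does not change it either. Indeed, with $D=G/(\mu\log^2B)$ in Theorem 2, both $\psi(x^*)$ and $G^2B^{-c}/\mu$ are $o(\tau)$ as $B\to\infty$, so the factor in (2) is also exact.

CAST uses few snapshots, but they are large: they contain $\mathcal O(\epsilon^{-2})$ clients in total for fixed $p$. A standard two-point argument shows that this is unavoidable.

**Proposition 2.** *If the snapshots of a protocol contain at most $N$ clients in total, then on some instance with floor $p$ its expected error is at least $\frac{GD}4\min\{\frac{1-p}2,\frac1{\sqrt{8N}}\}$, whatever its budget.*

## 6 Conclusion

For convex FL with untracked clients, $S$ snapshots turn an availability floor $p$ into $1-(1-p)^{S+1}$, and no protocol does better in the worst case. CAST attains this value under adversarial drift, so logarithmically many representative rounds suffice. Our results do not cover non-convex losses, and we do not claim that the dependence on $p$ in the number of arbitrary rounds is optimal. CAST also reads individual, though anonymous, replies in its snapshots. Whether securely aggregated snapshots can achieve the same factor under drift remains open.

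## A Proof of Theorems

### A.1 Lemmas

One lemma handles both kinds of rounds.

**Lemma 1.** *Let $(\mathcal H_t)$ be a filtration, and let $v_t$ be $\mathcal H_{t+1}$-measurable with $\|v_t\|\le V$. Let $x_1=0$ and $x_{t+1}=\mathrm{Step}_t(x_t,v_t)$. Let $A_t$ be $\mathcal H_t$-measurable affine functions with bounded coefficients, and write $\nabla A_t=\mathbb E[v_t\mid\mathcal H_t]+b_t$. Then*
$$\mathbb E\min_X\Big(\sum_{t=1}^T\omega_tA_t+\psi\Big)\ge\sum_{t=1}^T\omega_t\,\mathbb E(A_t+\psi)(x_t)-\frac{44V^2}{\mu T}-\frac2\mu\sum_{t=1}^T\omega_t\,\mathbb E\|b_t\|^2 .$$

**Proof:** Put $\xi_t=\mathbb E[v_t\mid\mathcal H_t]-v_t$. For $u\in X$, put $\Delta_t=u-x_t$. The difference $(A_t+\psi)(u)-(A_t+\psi)(x_t)$ equals
$$\underbrace{\langle v_t+\mu x_t,\Delta_t\rangle+\tfrac\mu4\|\Delta_t\|^2}_{I_t(u)}+\underbrace{\langle\xi_t,\Delta_t\rangle+\tfrac\mu8\|\Delta_t\|^2}_{J_t(u)}+\langle b_t,\Delta_t\rangle+\tfrac\mu8\|\Delta_t\|^2 .$$
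The last two terms sum to at least $-2\|b_t\|^2/\mu$.

We next bound $I_t$. Since $0\in X$,
$$\mu\|x_{t+1}\|\le\Big|1-\frac4{t+1}\Big|\,\mu\|x_t\|+\frac{4V}{t+1}.$$
Checking $t=1,2$ directly and then using induction gives $\mu\|x_t\|\le2V$. Hence $\|v_t+\mu x_t\|\le3V$. With $\eta_t=4/(\mu(t+1))$, nonexpansiveness of the projection gives
$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+2\eta_t\langle v_t+\mu x_t,\Delta_t\rangle+9\eta_t^2V^2.$$
Rearranging,
$$tI_t(u)\ge\frac\mu8\Big(t(t+1)\|\Delta_{t+1}\|^2-(t-1)t\|\Delta_t\|^2\Big)-\frac{18V^2}\mu .$$
Thus $\sum_ttI_t(u)\ge-18TV^2/\mu$ for all $u\in X$ simultaneously.

For $J_t$, let $W_t=\sum_{k\le t}kJ_k$ on $\mathbb R^d$, with $W_0=0$. The quadratic $W_{t-1}(u)+\frac{t\mu}8\|u-x_t\|^2$ is $\mathcal H_t$-measurable, and its minimum is at least $\min W_{t-1}$. Let $z_t$ be its minimizer. Then
$$\begin{aligned}W_t(u)&\ge\min W_{t-1}+\frac{\mu t(t+1)}{16}\|u-z_t\|^2+t\langle\xi_t,u-z_t\rangle+t\langle\xi_t,z_t-x_t\rangle\\&\ge\min W_{t-1}-\frac{4\|\xi_t\|^2}\mu+t\langle\xi_t,z_t-x_t\rangle .\end{aligned}$$
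The last term has mean zero, and $\mathbb E\|\xi_t\|^2\le V^2$. Therefore $\mathbb E\min W_T\ge-4TV^2/\mu$.

Multiplying the bounds for $I_t$ and $J_t$ by $2/(T(T+1))$ and adding the bound for $b_t$ proves the lemma. ∎

### A.2 Proof of Theorem 1

**Proof:** Define the random functions
$$U_s=\mathbb E_{i,\mathbf y}\,m_{i,\mathbf y}\quad(0\le s\le S+1),\qquad C_s=\mathbb E_{i,\kappa}\,c_{i,\kappa}\quad(0\le s\le S).$$
The averages are over $i\sim\mathcal P$, $\mathbf y\sim\alpha_1\times\dots\times\alpha_s$ and $\kappa\sim\alpha_1\times\dots\times\alpha_s\times\beta_s$, with the realized laws held fixed. The function $C_s$ is affine. Put
$$K_s=\mathbb E\min_X(U_s+\psi),\qquad L_s=\mathbb E\min_X(C_s+\psi).$$
Then $K_0=L_0=0$. Also $K_{S+1}\le F_\mu^*$, because $U_{S+1}\le F$.

*The snapshot.* Fix $s\ge1$. Let $\mathcal H_t$ contain the history before snapshot $s$, together with its first $t-1$ clients and their anchors. Set
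$$A_t=\mathbb E_{i,\mathbf y}\,c_{i,(\mathbf y;u_t)}.$$
The pair $(i_t,\mathbf y^t)$ is a fresh draw, so $\nabla A_t=\mathbb E[v_t\mid\mathcal H_t]$. By the definition of a cut, $A_t(u_t)=U_s(u_t)$. By the definition of $\beta_s$, $\sum_t\omega_tA_t=C_s$. Lemma 1 with $V=G$ gives
$$L_s\ge K_s-\frac{44G^2}{\mu N_s}.\tag{4}$$
Moreover, $g_s-\nabla C_s=\sum_t\omega_t(v_t-\mathbb E[v_t\mid\mathcal H_t])$ is a sum of martingale differences. Hence
$$\mathbb E\|g_s-\nabla C_s\|^2\le G^2\sum_t\omega_t^2\le\frac{4G^2}{3N_s}.\tag{5}$$
Both bounds also hold for $s=0$, with $1/N_0=0$.

*The arbitrary rounds.* Now let $\mathcal H_t$ be the history before round $t$ of epoch $s$. Put $w_t'=\max\{w_t,\theta_s\}$, and redefine
$$A_t=\mathbb E_{i,\kappa}\big[(1-w_t')\,c_{i,\kappa}+w_t'\,\ell_{i,x_t}\big].$$
We need three properties of these affine functions.

First, the integrand is at most $\max\{m_{i,\mathbf y},\ell_{i,x_t}\}$, whatever the value of $w'_t\in[0,1]$. Since $\alpha_{s+1}$ puts mass $\omega_t$ on $x_t$, every realization satisfies
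$$\sum_t\omega_tA_t\le U_{s+1}.\tag{6}$$

Second, $\ell_{i,x_t}(x_t)=F_i(x_t)\ge c_{i,\kappa}(x_t)$ and $w_t'\ge\theta_s$. Therefore
$$(A_t+\psi)(x_t)\ge(1-\theta_s)(C_s+\psi)(x_t)+\theta_sF_\mu(x_t)\ge(1-\theta_s)\min_X(C_s+\psi)+\theta_sF_\mu(x_t).\tag{7}$$

Third, the definition of availability gives
$$\mathbb E[v_t\mid\mathcal H_t]=g_s+\mathbb E_{i,\kappa}\big[w_t(\nabla F_i(x_t)-\nabla c_{i,\kappa})\big].$$
The bias in Lemma 1 is thus
$$b_t=\nabla C_s-g_s+\mathbb E_{i,\kappa}\big[(\theta_s-w_t)_+(\nabla F_i(x_t)-\nabla c_{i,\kappa})\big].$$
Using (5) and $\|\nabla F_i(x_t)-\nabla c_{i,\kappa}\|\le2G$, we get
$$\sum_t\omega_t\,\mathbb E\|b_t\|^2\le\frac{8G^2}{3N_s}+8G^2\theta_s^2\delta_s^2.\tag{8}$$

Apply Lemma 1 with $V=3G$. By (6)–(8) and the convexity of $F_\mu$,
$$K_{s+1}\ge(1-\theta_s)L_s+\theta_s\mathbb EF_\mu(\bar x_s)-\frac{G^2}\mu\Big(\frac{396}{T_s}+\frac{16}{3N_s}+16\theta_s^2\delta_s^2\Big).$$

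*Combining the epochs.* Let $\mathcal E_s=\frac{G^2}\mu\big(\frac{400}{T_s}+\frac{50}{N_s}+16\theta_s^2\delta_s^2\big)$. Substituting (4) yields
$$K_{s+1}\ge(1-\theta_s)K_s+\theta_s\mathbb EF_\mu(\bar x_s)-\mathcal E_s.$$
Unrolling this recursion from $K_0=0$, and using $K_{S+1}\le F_\mu^*$, we obtain
$$\sum_{s=0}^S\Gamma_s\theta_s\,\mathbb EF_\mu(\bar x_s)\le F_\mu^*+\sum_{s=0}^S\Gamma_s\mathcal E_s.\tag{9}$$
Jensen's inequality gives (1). ∎

### A.3 Proof of Theorem 2

**Proof:** We construct an instance with $D=1$ and Lipschitz constant $6H$, where $H=S+1$, and rescale it at the end.

*Parameters.* Let $\nu=20+\lceil5\log_2B\rceil$. By Bertrand's postulate, there is a prime $Q\in[H\nu/\gamma,\,2H\nu/\gamma]$. Set
$$\tau_0=(6HQ^3)^{-1/2},\qquad r=\frac{\tau_0}{14HB}.$$
Let $\mathcal V$ be the set of polynomials of degree at most $\nu$ over $\mathbb F_Q$, so that $|\mathcal V|=Q^{\nu+1}$. The graph $\Lambda_v\subset\mathbb F_Q^2$ of $v\in\mathcal V$ has $Q$ points, and two distinct graphs share at most $\nu$ points. With $Z=Q^2-(1-p)Q$, define a probability distribution on $\mathbb F_Q^2$ by
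$$\pi_v(z)=\begin{cases}p/Z,&z\in\Lambda_v,\\1/Z,&z\notin\Lambda_v.\end{cases}$$

*The random instance.* Level $j\in[H]$ has a label $(j,z)$ for each $z\in\mathbb F_Q^2$ and a label $(j,v)$ for each $v\in\mathcal V$. Give every label its own block of $|\mathcal V|$ coordinates, so that $d=H(Q^2+|\mathcal V|)|\mathcal V|$. In each block choose one *position* uniformly and independently. Write $x[a]$ for the entry of $x$ at the position of label $a$. Independently, draw $v_1,\dots,v_H$ uniformly from $\mathcal V$.

Define $t_1(x)=\tau_0$ and $t_{j+1}(x)=x[j,v_j]$. Let
$$h_{j,z}(x)=\big(t_j(x)-x[j,z]-3r\big)_+,\qquad \chi_j(x)=\max_{v\in\mathcal V}\Big(\sum_z\pi_v(z)\,x[j,z]-x[j,v]-3r\Big)_+.$$
A client has type $(j,z)$ with probability $\pi_{v_j}(z)/H$. Its loss is
$$F_{j,z}(x)=\max\{\phi_{j,z}(x),\ 6H(\|x\|-1)\},\qquad\phi_{j,z}=Hh_{j,z}+\sum_{k=1}^H\chi_k .$$
Each $h_{j,z}$ and $\chi_k$ is convex, nonnegative and $\sqrt2$-Lipschitz. Hence $\phi_{j,z}$ is $3H$-Lipschitz, and Assumption 1 holds with constant $6H$. Since $\phi_{j,z}(0)\le3H$, the second term of the maximum is strictly larger whenever $\|x\|>3$.

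In an arbitrary round, type $(j,z)$ responds with probability $1$ if $z\in\Lambda_{v_j}$ and with probability $p$ otherwise, independently across invitations. An invitation therefore produces a response from any given type with probability $p/(HZ)$. This probability does not depend on the instance.

*Step 1: every point pays unless it uses the last gate.* Bound each positive part from below by its argument, and choose $v=v_j$ in $\chi_j$. The sum telescopes:
$$F(x)\ge\sum_{j=1}^H\Big(\sum_z\pi_{v_j}(z)h_{j,z}(x)+\chi_j(x)\Big)\ge\tau_0-x[H,v_H]-6Hr.\tag{10}$$

*Step 2: the comparator.* Put $\lambda=Z/(Q-(1-p)\nu)$. Since $\nu\le Q/2$, we have $1\le\lambda\le2Q$. For $v'\ne v$, the intersection bound gives $\lambda\pi_{v'}(\Lambda_v)\ge1$. On the other hand,
$$\zeta:=1-\lambda\pi_v(\Lambda_v)=\frac{(1-p)(Q-\nu)}{Q-(1-p)\nu}\in\big[(1-p)(1-\nu/Q),\,1\big].$$
Define
$$x^*[j,z]=\tau_0\zeta^{j-1}\big(1-\lambda\mathbf 1\{z\in\Lambda_{v_j}\}\big),\qquad x^*[j,v_j]=\tau_0\zeta^j,$$
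and set all other coordinates to zero. Then $\|x^*\|^2\le H\tau_0^2(Q^2+4Q^3+1)\le1$, so $F_{j,z}(x^*)=\phi_{j,z}(x^*)$.

The sum $\sum_z\pi_v(z)x^*[j,z]$ equals $x^*[j,v_j]$ for $v=v_j$, and it is nonpositive for every other $v$. Thus $\chi_j(x^*)=0$. Since $t_j(x^*)=\tau_0\zeta^{j-1}$, we also have
$$\sum_z\pi_{v_j}(z)h_{j,z}(x^*)\le\tau_0\zeta^{j-1}(1-\zeta).$$
Summing over $j$ and using $(1-\nu/Q)^H\ge1-\gamma$,
$$F(x^*)\le\tau_0(1-\zeta^H)\le\tau_0\big(1-(1-\gamma)(1-p)^H\big).\tag{11}$$

*Step 3: an idealized run.* Add empty snapshots if necessary, so that the protocol takes exactly $S$. For $J\le S$, *phase $J$* consists of the rounds after snapshot $J-1$, up to and including snapshot $J$. Phase $H$ consists of the remaining rounds and the output.

In the idealized run, queries in phase $J$ are answered using $F^J_{j,z}$, which is obtained from $F_{j,z}$ by deleting all terms $h_{k,\cdot}$ and $\chi_k$ with $k>J$. Couple the real and idealized runs by using the same instance, random seed, client draws and response coins.

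Split the instance into two independent parts:
$$\mathcal K_J=(v_1,\dots,v_{J-1};\ \text{positions at levels}\le J),\qquad\mathcal U_J=(v_J,\dots,v_H;\ \text{positions at levels}>J).$$
For $J'\le J$, the family of functions $F^{J'}_{j,z}$ is determined by $\mathcal K_J$.

Consider the idealized replies received before snapshot $J$, or all replies if $J=H$. Given the seed and the instance, their joint law depends on the instance only through $\mathcal K_J$. This follows round by round:

- In an arbitrary round, the outcome is either no response or a responding type. Its law does not depend on the instance.
- In snapshot $J'<J$, all types at levels above $J'$ have the same idealized loss, and their total mass is $1-J'/H$. The masses of the other types involve only $v_1,\dots,v_{J'}$.

It follows that $\mathcal U_J$ is independent of the collection consisting of the seed, $\mathcal K_J$ and these replies. This collection determines every program sent in phase $J$. For $J=H$, it also determines the output.

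*Step 4: the two runs agree.* For each program in phase $J$ of the idealized run, list the queries that it would make on each of the $HQ^2$ functions $F^J_{j,z}$. Add the output to the list for phase $H$. Altogether there are at most $B^2HQ^2+1$ listed points. The list for phase $J$ is determined by the collection in Step 3.

Call a point $x$ listed in phase $J$ *revealing* if $\|x\|\le3$ and $|x[a]|>r$, either for $a=(J,v_J)$ or for some label $a$ at a level above $J$. A point of norm at most $3$ has at most $9/r^2$ coordinates exceeding $r$ in absolute value. Condition on the collection in Step 3. Each such coordinate is then the position of one of the specified labels with probability at most $1/|\mathcal V|$. Therefore
$$\Pr(\text{some listed point is revealing})\le\frac{18B^2HQ^2}{r^2Q^{\nu+1}}=21168\,B^4H^4Q^{4-\nu}\le1323\,B^4Q^{8-\nu}\le\frac1{2B}.$$
Here we used $H\le Q/2$ and $Q^{\nu-8}\ge4096B^5$.

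Suppose that no listed point is revealing, and let $x$ be a query. If $\|x\|\le3$, the argument of every deleted positive part is at most $-r$. If $\|x\|>3$, the radial term strictly dominates in both losses. In either case, the real and idealized losses coincide near $x$ and give the same oracle answer. By induction over the queries, the two runs are identical.

*Step 5: the output.* On this event, if $\|\hat x\|\le3$, then $\hat x[H,v_H]\le r$, and (10) gives
$$F(\hat x)\ge\tau_0-7Hr=\tau_0\Big(1-\frac1{2B}\Big).$$
If $\|\hat x\|>3$, then $F(\hat x)\ge12H\ge\tau_0$. Since $F\ge0$ everywhere, $\mathbb EF(\hat x)\ge\tau_0(1-1/B)$ on average over the instances. Some fixed instance satisfies the same bound, and every instance satisfies (11).

Finally, replace each loss by $x\mapsto\frac{GD}{6H}F_{j,z}(x/D)$, and set $\tau=GD\tau_0/(6H)$. The stated bound on $\tau$ follows from $Q=\mathcal O(H\log B/\gamma)$. ∎

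### A.4 Proof of the Corollaries

**Proof of Corollary 1:** Here $\delta_s=0$ and $\Gamma_s=(1-p)^{S-s}$. Since $\sum_{k\ge0}(1-p)^{k/2}\le2/p$, we have
$$\sum_sT_s\le R+S+1,\qquad\sum_s\frac{\Gamma_s}{T_s}\le\frac4{p^2R}.$$
Theorem 1 gives (2). For (3), use $F\le F_\mu$ and $F_\mu^*\le F(x^*)+\mu D^2/2$. ∎

**Proof of Corollary 2:** Here $\Theta=1$ and $\Gamma_s=\frac{(s+1)(s+2)}{(S+1)(S+2)}$. Hence $\sum_s\Gamma_s=(S+3)/3$ and $\sum_s\Gamma_s\theta_s^2\le4/(S+2)$. Substitute these into (1), and remove the regularizer as above. ∎

**Proof of Corollary 3:** For part 1, inequality (3) with $n=1$ and $R=\lfloor B/4\rfloor$ shows that the stated factor is attainable. Conversely, if $\rho$ is attainable, Theorem 2 gives
$$1-\frac1B\le\rho\big(1-(1-\gamma)(1-p)^{S+1}\big)+\frac{C\,GD\,B^{-c}}\tau .$$
Let $B\to\infty$, and then let $\gamma\to0$.

For the upper bound in part 2, each client replaces its loss by $(F_i-F_i(0)+GD)_+$. This equals the shifted loss on the ball of radius $D$ and dominates it elsewhere. An error bound for the new losses therefore holds for the original ones. The new objective has minimum at most $GD$ on the ball. Apply (3) with $(1-p)^{S+1}\le\epsilon/4$ and $R\ge(240/(p\epsilon))^2$.

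For the lower bound, there is nothing to prove if $(1-p)^{S+1}<\epsilon$. Otherwise $S+1\le p^{-1}\ln(1/\epsilon)$. Increase the budget, if necessary, so that $B\ge4/\epsilon$. Theorem 2 with $\gamma=1/2$ gives error at least $\tau(1-p)^{S+1}/4$. Thus error $\epsilon GD$ requires
$$(1-p)^{S+1}=\mathcal O\big(\epsilon\,(S+1)^3(\log B)^{3/2}\big).$$
Taking logarithms proves both remaining claims. ∎

### A.5 Proof of the Propositions

**Proof of Proposition 1:** Take two equally likely clients with $F_\pm(x)=(x\mp1)^2/2$ on $[-1,1]$. Let $n=1$ and $x_0=1$. Client $+$ always responds, and client $-$ responds with probability $p$. A round without a response leaves the model unchanged.

Local training maps $x$ to $x+a(\pm1-x)$, where $a=1-(1-\eta)^K\in(0,1]$. Therefore
$$\mathbb Ex_{r+1}=(1-ak)\,\mathbb Ex_r+ab,\qquad b=\frac{(1-q)(1-p)}2,\qquad k=q+\frac{(1-q)(1+p)}2\le1 .$$
By induction, $\mathbb Ex_r\ge b$ for all $r$. Since $F(x)-\min F=x^2/2$, Jensen's inequality finishes the proof. ∎

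**Proof of Proposition 2:** Let $b=\min\{(1-p)/2,\,1/\sqrt{8N}\}$ and $F_\pm(x)=G|x\mp D|$. Consider the two populations in which one type has mass $(1+b)/2$. The minority type always responds, and the majority type responds with probability $(1-b)/(1+b)\ge p$. Arbitrary rounds then have the same law in both populations.

Give the protocol the types of all $N$ snapshot clients in advance. The Kullback–Leibler divergence between their two laws is $Nb\ln\frac{1+b}{1-b}\le4Nb^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. In one of the two populations, the output therefore fails to have the sign of the majority type with probability at least $1/4$. Such an output has error at least $bGD$, and the error is always nonnegative. ∎
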